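# A short convergence proof for Kullback–Leibler points under vanishing mass loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback–Leibler points minimize the divergence of their kernel density estimator from a target density. Wang and Sun (2024) state that the estimator converges to the target in divergence and total variation, and that the empirical distribution function converges uniformly. Their proof treats the estimator as having no mass outside the domain of integration. We give a short proof for almost everywhere continuous targets, bounded compactly supported kernels and the usual bandwidths, assuming only that this lost mass tends to zero. The main step is one second-moment bound for a sample from a slightly lowered copy of the target. The condition on lost mass is necessary for convergence in total variation. It holds automatically on the whole space, and on compact convex domains when the kernel is bounded away from zero near the origin. An example shows that the original statements are false if the condition is omitted altogether.

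**Keywords** Deterministic sampling · Kernel density estimator · Kullback–Leibler divergence · Representative points

**Mathematics Subject Classification** 62K99, 62G07

## 1 Introduction

When each run of a simulation is expensive, it is useful to replace an input distribution $F$ by a few well-chosen points. A basic requirement is that the empirical distribution of the points approach $F$ as their number grows. Wang and Sun (2024) introduced *Kullback–Leibler (KL) points*, which minimize the divergence of a kernel density estimator $f_n$ from the target density $f$ on a domain $\mathcal X$. Their Theorems 1–3 assert this convergence. Two lines of earlier work bear on the proof.

The first compares optimal points with a random sample from $F$. Mak and Joseph (2018) do this for support points. Wang and Sun do it for KL points, and theirs is the only earlier proof that we know. It uses four lemmas, including separate bias and variance estimates and a count of the points in small windows. Its dominated convergence step also needs $\int_{\mathcal X}1/f<\infty$. This does not follow from their hypotheses, as $f(x)=1-|x|$ on $[-1,1]$ shows.

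The second line is approximation by finite mixtures. Huix et al. (2024), adapting Li and Barron (1999), bound the divergence considered here for a Gaussian kernel of fixed width, when the target is itself a mixture of that kernel. For the divergence in the opposite direction, local infima of the target are an established tool (Wu and Ghosal 2008; Norets and Pelenis 2012; Nguyen 2026).

In this paper we keep the comparison with a random sample but change the sampling law. We replace $f$ by its local infimum and subtract the height of one term of $f_n$. The infimum absorbs the bias, and the subtraction absorbs the variance. The second moment of $f_n$ then carries a factor $f$, which cancels the troublesome $1/f$. Convergence of the empirical distribution function follows by shifting the argument of the smoothed one. The proof needs one lemma, is the same in every dimension, and uses neither a Lipschitz condition nor symmetry of the kernel.

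One point in the original statements needs correction. Wang and Sun treat $f_n$ as a probability density on $\mathcal X$, both when they assert that the divergence is nonnegative and when they apply Pinsker's inequality. However, a kernel centred near the boundary can put mass outside $\mathcal X$. We prove all their conclusions whenever the lost mass tends to zero. This includes their convention, and it covers every case in which the conclusion of their Theorem 1 is true. With no such condition, all three theorems are false.

Section 2 states the convergence theorems. Section 3 verifies the condition on lost mass for common domains and gives the counterexample. Section 4 concludes, and the proofs are in the Appendix.

## 2 Kullback–Leibler points

Let $\mathcal X\subseteq\mathbb R^d$ be closed, and let $f$ be a probability density that vanishes outside $\mathcal X$. We write $B(\mathbf x,r)$ for an open Euclidean ball, $|A|$ for Lebesgue measure, and $a_+=\max(a,0)$. A distribution and its distribution function share the same symbol. The kernel density estimator on $\mathbf x_1,\dots,\mathbf x_n$ is

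$$
f_n(\mathbf y)=\frac1n\sum_{i=1}^nK_{h_n}(\mathbf y-\mathbf x_i),\qquad K_h(\mathbf t)=h^{-d}K(\mathbf t/h).
$$

We assume the following.

**(C1)** The restriction of $f$ to $\mathcal X$ is continuous at almost every point of $\mathcal X$.

**(C2)** $K$ is a bounded probability density that vanishes outside some ball $B(\mathbf 0,R)$. The bandwidths satisfy $h_n\to0$ and $nh_n^d\to\infty$.

These follow from conditions (A1), (A2), (K1) and (K5) of Wang and Sun, who take $\mathcal X$ compact and $f$ Lipschitz on $\mathcal X$.

**Definition 1** For a nonnegative integrable function $p$, let

$$
D(p\|f)=\int_{\mathcal X}p\log\frac pf .
$$

The integrand is $0$ where $p=0$, and $+\infty$ where $p>0=f$. It is at least $p-f$, so the integral is well defined.

**Definition 2** (Wang and Sun 2024) *KL points* are points $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\in\mathcal X$, depending on $n$, that minimize $D(f_n\|f)$.

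All results below also hold for points that come within $o(1)$ of the infimum, so exact minimizers need not exist.

Let $f_n^{KL}$ be the estimator on the KL points, and let

$$
\lambda_n=\int_{\mathbb R^d\setminus\mathcal X}f_n^{KL}
$$

be its *lost mass*. The original proof takes $\lambda_n=0$. We require only:

**(C3)** $\lambda_n\to0$.

The next three theorems correspond to Theorems 1–3 of Wang and Sun.

**Theorem 1** *Assume (C1)–(C3). Then*

$$
\lim_{n\to\infty}D(f_n^{KL}\|f)=0 \tag{1}
$$

*and*

$$
\lim_{n\to\infty}\int_{\mathcal X}|f_n^{KL}-f|=0. \tag{2}
$$

*Conversely, (2) implies (C3).*

Let $F$ and $F_n$ be the distributions with densities $f$ and $f_n^{KL}$.

**Theorem 2** *Assume (C1)–(C3). Then, with $A$ ranging over the Borel subsets of $\mathbb R^d$,*

$$
\lim_{n\to\infty}\sup_A|F_n(A)-F(A)|=0. \tag{3}
$$

*In particular, $\sup_{\mathbf x}|F_n(\mathbf x)-F(\mathbf x)|\to0$.*

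The last theorem removes the smoothing. Let $F_n^{KL}(\mathbf x)=n^{-1}\sum_{i=1}^nI(\boldsymbol\xi_i\le\mathbf x)$, where vectors are compared coordinatewise.

**Theorem 3** *Assume (C1)–(C3). Then*

$$
\lim_{n\to\infty}\sup_{\mathbf x}|F_n^{KL}(\mathbf x)-F(\mathbf x)|=0. \tag{4}
$$

## 3 The condition on lost mass

This section examines (C3). The proofs of Theorems 1–3 do not depend on it.

### 3.1 Domains on which it is automatic

If $\mathcal X=\mathbb R^d$, then $D$ is the usual divergence between probability densities and $\lambda_n=0$. Thus (1)–(4) hold under (C2) for every almost everywhere continuous density, even an unbounded one or one with unbounded support.

On other domains, it is enough that each kernel keep a fixed fraction of its mass inside.

**Proposition 1** *Assume (C1) and (C2). Suppose that there is $\kappa>0$ such that, for all large $n$,*

$$
\int_{\mathcal X}K_{h_n}(\mathbf y-\mathbf x)\,d\mathbf y\ge\kappa\qquad\text{for every }\mathbf x\in\mathcal X. \tag{5}
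$$

*Then (C3) holds, and hence so do (1)–(4). Condition (5) holds in each of the following cases:*

(a) *$d=1$, $\mathcal X$ is an interval, and $K$ is symmetric;*

(b) *$\mathcal X$ is compact and convex, and $K$ is bounded away from zero near the origin.*

By (a), the original theorems are true as printed when $\mathcal X$ is an interval. Case (b) covers the cubes and the truncated exponential kernel in the simulation study of Wang and Sun.

### 3.2 A domain on which it fails

A kernel centred at a cusp puts almost all its mass outside the domain, and this can lower the criterion below zero.

**Proposition 2** *Let $f$ be the uniform density on*

$$
\mathcal X=\{(s,t)\in\mathbb R^2:\ |s|\le2,\ |t|\le(2-|s|)^2\}.
$$

*Let $K(\mathbf t)=(3/\pi)(1-\|\mathbf t\|_2)_+$, and suppose that $h_n\to0$ and $nh_n^2\to\infty$. Then $D(f_n^{KL}\|f)\le-1/3$ and $\lambda_n\ge1/3$ for all large even $n$. Each of (1)–(4) fails.*

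Here $\mathcal X$ is compact and symmetric and contains the unit disc. The density is constant on $\mathcal X$, and $K$ is continuous and radial. Hence all the conditions (A1)–(A2) and (K1)–(K5) listed by Wang and Sun hold. Exact minimizers exist, because the criterion is continuous on $\mathcal X^n$.

## 4 Conclusion

Under (C1) and (C2), KL points give an estimator that converges in total variation exactly when its lost mass tends to zero. In that case their empirical distribution function also converges uniformly. Sampling from a lowered copy of the target reduces the main step of the proof to one second-moment bound.

Like the original theorems, these results concern minimization of the integral criterion. They do not establish convergence of the greedy or sequential algorithms of Wang and Sun.

## Appendix A: Proofs

Throughout, we write $h=h_n$.

### A.1 The convergence theorems

The only lemma supplies a configuration with small divergence. Averaging over random mixtures is also the method of the soft-covering lemma in information theory (see Cuff 2013). What matters here is the choice of sampling law.

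**Lemma 1** *Assume (C1) and (C2). For each $n$ one can choose $\mathbf x_1,\dots,\mathbf x_n\in\{f>0\}$ so that $\limsup_nD(f_n\|f)\le0$.*

***Proof*** Let $b=(\sup K)/(nh^d)$, which tends to zero. Define

$$
g(\mathbf x)=\inf\{(f(\mathbf y)-b)_+:\ \mathbf y\in\mathcal X\cap B(\mathbf x,Rh)\}\qquad(\mathbf x\in\mathcal X),
$$

and set $g=0$ elsewhere. This function is upper semicontinuous on $\mathcal X$, hence measurable. We have $0\le g\le f$, and $g\to f$ almost everywhere by (C1). Therefore $c=\int g$ satisfies $c\le1$ and, by dominated convergence, $c\to1$. Take $n$ large enough that $c>0$.

Let $u=K_h*g$, so that $\int u=c$. For $\mathbf y\in\mathcal X$, the value $u(\mathbf y)$ is an average of values $g(\mathbf x)$ with $\|\mathbf x-\mathbf y\|_2<Rh$. Each of these is at most $(f(\mathbf y)-b)_+$. Hence $u\le(f-b)_+$ on $\mathcal X$, and so

$$
u(u+b)\le uf\quad\text{on }\mathcal X. \tag{6}
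$$

Draw $\mathbf x_1,\dots,\mathbf x_n$ independently from the density $g/c$. Then $Ef_n=u/c$. Since $K_h/n\le b$, the diagonal terms of $f_n^2$ have total expectation at most $bu/c$. By independence, $c\le1$ and (6),

$$
Ef_n^2\le\frac{u^2}{c^2}+\frac{bu}{c}\le\frac{uf}{c^2}\quad\text{on }\mathcal X.
$$

In particular, almost surely $f_n=0$ almost everywhere on $\mathcal X\cap\{f=0\}$. Now $\log t\le t-1$ and Tonelli's theorem give

$$
E\,D(f_n\|f)\le\int_{\{f>0\}}\left(\frac{Ef_n^2}{f}-Ef_n\right)
\le\left(\frac1{c^2}-\frac1c\right)\int u=\frac1c-1 .
$$

Some realization with all its points in $\{f>0\}$ therefore has $D(f_n\|f)\le1/c-1$, and this bound tends to zero. □

***Proof of Theorem 1*** Write $p=f_n^{KL}$. By Lemma 1 and minimality,

$$
\limsup_{n\to\infty}D(p\|f)\le0. \tag{7}
$$

We use the standard comparison with the Hellinger distance (Tsybakov 2009, Sect. 2.4), keeping track of the lost mass. From $\log t\ge2(1-t^{-1/2})$ we get

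$$
p\log(p/f)\ge(\sqrt p-\sqrt f)^2+p-f .
$$

Also $\int_{\mathcal X}(p-f)=-\lambda_n$ and $\int_{\mathcal X}(\sqrt p+\sqrt f)^2\le4$. The Cauchy–Schwarz inequality therefore yields

$$
0\le\frac14\left(\int_{\mathcal X}|p-f|\right)^2\le\int_{\mathcal X}(\sqrt p-\sqrt f)^2\le D(p\|f)+\lambda_n. \tag{8}
$$

If $\lambda_n\to0$, then (7) and (8) give (1) and (2). The converse follows from $\lambda_n\le\int_{\mathcal X}|p-f|$. □

***Proof of Theorem 2*** Every Borel set $A$ satisfies $|F_n(A)-F(A)|\le\int_{\mathcal X}|f_n^{KL}-f|+\lambda_n$, and this bound tends to zero. □

***Proof of Theorem 3*** We use the sandwich familiar from the proof of Slutsky's lemma. Let $\mathbf r=(Rh,\dots,Rh)$. The kernel centred at $\boldsymbol\xi_i$ has all its mass in the box $[\boldsymbol\xi_i-\mathbf r,\boldsymbol\xi_i+\mathbf r]$, so

$$
F_n(\mathbf x-\mathbf r)\le F_n^{KL}(\mathbf x)\le F_n(\mathbf x+\mathbf r).
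$$

Consequently,

$$
\sup_{\mathbf x}|F_n^{KL}(\mathbf x)-F(\mathbf x)|\le\sup_{\mathbf x}|F_n(\mathbf x)-F(\mathbf x)|+\sup_{\mathbf x}\{F(\mathbf x+\mathbf r)-F(\mathbf x)\}.
$$

The first term tends to zero by Theorem 2. The second tends to zero because a distribution function with continuous marginals is uniformly continuous. □

### A.2 The results on lost mass

Inequalities (7) and (8) were obtained without (C3), so both are available here.

***Proof of Proposition 1*** Again write $p=f_n^{KL}$, and put

$$
\rho_n(\mathbf y)=(\sup K)\,h^{-d}\,|B(\mathbf y,2Rh)\setminus\mathcal X|.
$$

These functions are uniformly bounded. Lebesgue's density theorem states that $|B(\mathbf y,r)\setminus\mathcal X|=o(r^d)$ as $r\to0$, for almost every $\mathbf y\in\mathcal X$. Thus $\rho_n\to0$ almost everywhere on $\mathcal X$.

Let $\ell_i$ be the mass of $K_h(\cdot-\boldsymbol\xi_i)$ outside $\mathcal X$. If $K_h(\mathbf y-\boldsymbol\xi_i)>0$, then $B(\boldsymbol\xi_i,Rh)\subseteq B(\mathbf y,2Rh)$, so $\ell_i\le\rho_n(\mathbf y)$. Multiply this by $K_h(\mathbf y-\boldsymbol\xi_i)$, integrate over $\mathcal X$, and average over $i$. By (5),

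$$
\kappa\lambda_n\le\int_{\mathcal X}p\rho_n .
$$

Fix $t>0$. Integrating $p\log(p/q)\ge p-q\ge-q$ with $q=fe^{t\rho_n}$ gives a form of the usual entropy inequality:

$$
t\int_{\mathcal X}p\rho_n\le D(p\|f)+\int_{\mathcal X}fe^{t\rho_n}.
$$

By (7) and dominated convergence, the right side has upper limit at most $1$. Hence $\limsup_n\lambda_n\le1/(\kappa t)$. Letting $t\to\infty$ proves (C3).

In case (a), once $h$ is small, $\mathcal X$ contains $[x-Rh,x]$ or $[x,x+Rh]$ for every $x\in\mathcal X$. So (5) holds with $\kappa=1/2$.

In case (b), suppose that $K\ge a>0$ on the closed ball of radius $r$ about the origin. Let $\Delta$ be the diameter of $\mathcal X$, and take $h\le\Delta/r$. For $\mathbf x\in\mathcal X$, the set $\mathbf x+(rh/\Delta)(\mathcal X-\mathbf x)$ lies in $\mathcal X$ by convexity, and lies within distance $rh$ of $\mathbf x$. Integrating over this set gives (5) with $\kappa=a(r/\Delta)^d|\mathcal X|>0$. □

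***Proof of Proposition 2*** Let $n=2k$. The density $f$ is almost everywhere continuous on $\mathbb R^2$. We may therefore apply Lemma 1 with domain $\mathbb R^2$, with $k$ points, and with bandwidths $h_{2k}$. This gives an estimator $v$ on $k$ points of $\mathcal X$ such that

$$
\int_{\mathbb R^2}v\log(v/f)\le o(1).
$$

For large $k$ the integral is finite, so $v=0$ almost everywhere outside $\mathcal X$. Thus $\int_{\mathcal X}v=1$ and $D(v\|f)\le o(1)$.

Place the other $k$ points at the cusp $\mathbf e=(2,0)$. The estimator on all $n$ points is

$$
w=\tfrac12v+\tfrac12K_h(\cdot-\mathbf e).
$$

On $\mathcal X$, it differs from $v/2$ only in $\mathcal X\cap B(\mathbf e,h)$, which has area at most $2h^3$ for small $h$. Both $w$ and $v/2$ lie between $0$ and $h^{-2}$, and $f$ is constant on $\mathcal X$. This set therefore contributes $O(h\log(1/h))$ to each of $D(w\|f)$ and $D(v/2\,\|f)$. Hence

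$$
D(w\|f)=D(v/2\,\|f)+o(1)=\tfrac12D(v\|f)-\tfrac12\log2+o(1).
$$

Since $\frac12\log2>\frac13$, minimality gives $D(f_n^{KL}\|f)\le-1/3$ for all large even $n$. Then (8) gives $\lambda_n\ge1/3$. So (1) and (2) fail, and (3) fails for $A=\mathcal X$.

Only a kernel centred within distance $h$ of $\partial\mathcal X$ can lose mass. For large even $n$, at least a third of the KL points therefore lie within that distance of $\partial\mathcal X$. Since $F(\partial\mathcal X)=0$, there is a continuous $\varphi:\mathbb R^2\to[0,1]$ that equals $1$ near $\partial\mathcal X$ and has $\int\varphi\,dF<1/4$. But $\int\varphi\,dF_n^{KL}\ge1/3$ for all large even $n$. Thus $F_n^{KL}$ does not converge weakly to $F$, and (4) fails. □
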